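# Multiband Multidimensional Harmonic Retrieval with a Single Toeplitz Tensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $d$-dimensional harmonic retrieval from partial samples of an $N_1\times\cdots\times N_d$ array when the $i$-th frequency coordinate is known to lie in one of $J_i$ bands. The existing semidefinite program (SDP) for the frequency-selective atomic norm needs a separate Toeplitz tensor for each of the $J_1\cdots J_d$ resulting boxes, and its guarantee requires a solution of low rank. We show that one tensor suffices. Our SDP imposes the prior through $2^d$ linear matrix inequalities of order at most $\prod_i(N_i+2J_i-1)$. For every signal, its value is within a factor $2^{(d-1)/2}$ of the atomic norm, whatever the array size and the number, widths and positions of the bands. It remains exact at low rank. In contrast, the existing SDP can lose a factor $\cot^{d-1}(\pi W/2)$ on a single box of side $W$, at every array size.

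## I. Introduction

Delays, Doppler shifts and angles enter radar and communication data as the frequencies of multidimensional (MD) sinusoids. When the sinusoids are few, atomic norm minimization estimates them from incomplete samples without a frequency grid [1], [2]. Often much of each frequency axis can be excluded beforehand. For example, a radar may search only certain range gates, and only the Doppler intervals between its clutter notches.

In one dimension, such knowledge leads to the frequency-selective (FS) atomic norm, which has exact SDP formulations [3]–[5]. Li, Zhang, Ding and Wang [6] treated a box in $d$ dimensions. Their SDP bounds the MD-FS atomic norm from below, with equality if the optimal multi-level (ML) Toeplitz matrix has rank less than $\min_iN_i$. Several boxes are handled by giving each its own tensor and $d+1$ linear matrix inequalities (LMIs) [6], [7]. More detailed knowledge therefore produces a much larger program. Does each box need its own tensor, and how much accuracy is lost if all boxes share one?

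Moment hierarchies [8], [9] approach MD atomic norms as their order grows. On fixed domains such as the sphere and the cube, the convergence of such hierarchies has been quantified by polynomial kernels [10], [11], and optimal rates for the cube appear in [12]. These results do not give an order that works for all band layouts at once. In one variable, unions of intervals are covered by the Kalman–Yakubovich–Popov lemma of [13]. Closest to our construction, Jindal and Zalar [14] obtain degree bounds for operator polynomials by using a matrix pencil to reduce a union of intervals to one interval. Their argument contains the real-line counterpart of our weight $w$. Lemma 1 below should be regarded as a Toeplitz form of their reduction.

In this paper, we construct an SDP with one tensor in which both the number of LMIs and the worst-case loss are bounded independently of the bands. The loss is at most $\sqrt2$ in two dimensions and $2^{(d-1)/2}$ in general. The main new ingredient is a positive kernel on an arbitrary union of $J$ arcs. It majorizes every squared polynomial with $N$ coefficients at the cost of a factor two, and its degree is only $N+J-1$ (Lemma 3).

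Section II states the problem. Section III develops the method and proves its guarantees. Section IV compares it with other formulations, and Section V concludes.

## II. Problem Formulation

We identify $f\in\mathbb U=\mathbb R/\mathbb Z$ with $z=e^{\mathrm i2\pi f}$. Let $\mathbf s_n(f)=[1,z,\dots,z^{n-1}]^T$, and let $\mathcal T_n$ be the span of $z^k$, $|k|\le n$. Given $N_1,\dots,N_d\ge2$, put $N_D=\prod_iN_i$ and
$$\mathbf a(\mathbf f)=\bigotimes_{i=1}^d\mathbf s_{N_i}(f_i),\qquad \bar{\mathbf a}(\mathbf f)=\bigotimes_{i=1}^d\mathbf s_{N_i-1}(f_i).$$
We observe $\mathbf y=\boldsymbol\Phi\mathbf x^\star$, where $\boldsymbol\Phi$ is known and $\mathbf x^\star=\sum_\ell\sigma_\ell\mathbf a(\mathbf f_\ell)$. The prior knowledge is
$$\mathbf f_\ell\in\mathbb F=\mathbb F_1\times\cdots\times\mathbb F_d,$$
where $\mathbb F_i\ne\mathbb U$ is a union of $J_i\ge1$ disjoint closed arcs of positive width, called bands. The MD-FS atomic norm is
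$$\|\mathbf x\|_{\mathcal A(\mathbb F)}=\inf\Big\{\sum_\ell|\sigma_\ell|:\ \mathbf x=\sum_\ell\sigma_\ell\mathbf a(\mathbf f_\ell),\ \mathbf f_\ell\in\mathbb F\Big\},$$
and the aim is to minimize it subject to $\mathbf y=\boldsymbol\Phi\mathbf x$. An *MD-FS Vandermonde decomposition* of a matrix is a representation as a finite sum
$$\sum_\ell\sigma_\ell\,\mathbf a(\mathbf f_\ell)\mathbf a^H(\mathbf f_\ell),\qquad\sigma_\ell>0,\quad\mathbf f_\ell\in\mathbb F.\tag{1}$$

We identify a tensor $\mathcal B$ with the linear functional $L$ given by $L(e^{\mathrm i2\pi\mathbf k^T\mathbf f})=\mathcal B(\mathbf k)$, and apply $L$ to matrices entrywise. Thus $L(\mathbf a\mathbf a^H)$ is the ML Toeplitz matrix of $\mathcal B$. If every $J_i=1$, let $g_i\in\mathcal T_1$ be real and nonnegative exactly on $\mathbb F_i$. The program of [6] then reads
$$\mathrm{SDP}_0(\mathbf x)=\inf_{L,t}\frac{L(1)+t}{2}\quad\text{s.t.}\quad\begin{bmatrix}L(\mathbf a\mathbf a^H)&\mathbf x\\\mathbf x^H&t\end{bmatrix}\succeq0,\quad L\big(g_i(f_i)\,\bar{\mathbf a}\bar{\mathbf a}^H\big)\succeq0\ \ \forall i.\tag{2}$$

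For $J$ bands per axis, Corollary 1 of [6] uses $J$ tensors, the $j$-th being confined to the $j$-th band on every axis. Its conditions exclude a single sinusoid whose coordinates lie in differently numbered bands. To cover $\mathbb F$, that construction needs $J^d$ tensors.

## III. Proposed Method Based on a Single Tensor

We first define the constraints. We then compare the matrices that satisfy them with those of the form (1), and finally derive the SDP.

### A. Setup of the Constraints

Consider one axis, with band set $\mathbb K=\bigcup_{j=1}^J[f_{L,j},f_{H,j}]$, where
$$f_{L,1}<f_{H,1}<\cdots<f_{H,J}<f_{L,J+1}=f_{L,1}+1.$$
The polynomial $h_j(f)=\sin\pi(f-f_{H,j})\,\sin\pi(f-f_{L,j+1})\in\mathcal T_1$ is negative exactly on the $j$-th gap $(f_{H,j},f_{L,j+1})$. Define
$$g=\prod_{j=1}^Jh_j\in\mathcal T_J,\qquad w=\sum_{j=1}^J\sin\pi(f_{L,j+1}-f_{H,j})\prod_{k\ne j}h_k\in\mathcal T_{J-1}.$$
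Then $\mathbb K=\{g\ge0\}$. At most one $h_j$ vanishes at any point, so $w>0$ on $\mathbb K$.

A second weight comes from the equilibrium measure of $\mathbb K$. Write $d\rho=df/\sqrt g$ on $\mathbb K$. We use the following known facts.

**Theorem 1** ([15]; [16, Theorems 1.5, 1.8, 1.9]). *The equilibrium measure of $\mathbb K$ is $|\Lambda|\,d\rho$, where*
$$\Lambda(f)=\prod_{j=1}^J\sin\pi(f-c_j),\qquad c_j\in(f_{H,j},f_{L,j+1}).$$
*The $c_j$ are determined by the vanishing of $\int\Lambda\,|g|^{-1/2}df$ over each gap. If $\mu$ is a finite measure on $\mathbb K$ with an almost everywhere positive density, and $\varphi_0,\varphi_1,\dots$ are its orthonormal polynomials in $z$, then $\frac1n\sum_{k<n}|\varphi_k|^2d\mu\to|\Lambda|\,d\rho$ weakly.*

The conditions on $\Lambda$ are linear in its coefficients. For one band, $c_1$ is the midpoint of the gap. In all cases $\Lambda^2\in\mathcal T_J$ is positive on $\mathbb K$.

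Now let $g_i,w_i,\Lambda_i$ be these functions for $\mathbb F_i$, in the variable $f_i$. Choose integers $M_i\ge N_i$ for $i<d$; the default is $M_i=N_i$. Set
$$n_i=M_i+J_i-1,\quad\psi_i=\Lambda_i^2\quad(i<d),\qquad n_d=N_d-1,\quad\psi_d=1,$$
$$\mathbf R_{i,0}=\mathbf s_{n_i+J_i}(f_i)\mathbf s_{n_i+J_i}^H(f_i),\qquad\mathbf R_{i,1}=g_i\,\mathbf s_{n_i}(f_i)\mathbf s_{n_i}^H(f_i).$$

**Definition 1.** A tensor $L$ with lags $|k_i|\le n_i+J_i-1$ is *admissible* if
$$L(\mathbf R_{1,e_1}\otimes\cdots\otimes\mathbf R_{d,e_d})\succeq0\quad\text{for all }\mathbf e\in\{0,1\}^d.\tag{3}$$
Its *weighted Toeplitz matrix* is
$$\mathbf T(L)=L(\omega\,\mathbf a\mathbf a^H),\qquad\omega=\prod_{i=1}^dw_i\psi_i.\tag{4}$$

Thus $\mathbf T(L)$ is an $N_D\times N_D$ ML Toeplitz matrix, obtained by passing the tensor through a fixed separable filter. Our bounds involve the constant
$$\gamma=\prod_{i<d}\Big(1+\frac{N_i}{M_i}\Big)\le2^{d-1}.$$

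### B. Multiband Vandermonde Decomposition of ML Block Toeplitz Matrices

We begin with three lemmas about a single axis. Put
$$\alpha(f)=\prod_{j=1}^J\sin\pi(f-f_{L,j}),\qquad\beta(f)=\prod_{j=1}^J\sin\pi(f-f_{H,j}).$$
Since $-\alpha=\prod_j\sin\pi(f-f_{L,j+1})$, the product rule gives
$$g=-\alpha\beta,\qquad\pi w=\alpha\beta'-\alpha'\beta.\tag{5}$$
The functions $A(z)=e^{\mathrm i\pi Jf}\alpha(f)$ and $B(z)=e^{\mathrm i\pi Jf}\beta(f)$ are linearly independent polynomials of degree $J$. Inside a band, $\alpha$ and $\beta$ have opposite signs, and each vanishes at one end. The intermediate value theorem therefore yields the following property.

**(Z)** For $0\le\theta\le1$, the polynomial $\theta A+(1-\theta)B$ has degree $J$ and exactly one root in each band.

We also need a known factorization.

**Theorem 2** (a case of [5, Theorem 1]). *If $\mathbf X\succeq0$ and $\mathbf F\mathbf X\mathbf G^H$ is Hermitian negative semidefinite, then $\mathbf X$ is a finite sum of matrices $\mathbf b\mathbf b^H$, each satisfying $(\theta\mathbf F+(1-\theta)\mathbf G)\mathbf b=0$ for some $\theta\in[0,1]$ depending on $\mathbf b$.*

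**Lemma 1.** *Let $n\ge1$, and let $L:\mathcal T_{n+J-1}\to\mathbb C^{m\times m}$ be linear. Suppose that the block matrices $L(\mathbf s_{n+J}\mathbf s_{n+J}^H)$ and $L(g\,\mathbf s_n\mathbf s_n^H)$ are positive semidefinite (PSD). Then there are finitely many $f_\ell\in\mathbb K$ and $\mathbf C_\ell\succeq0$ such that*
$$L(wp)=\sum_\ell p(f_\ell)\,\mathbf C_\ell\quad\text{for all }p\in\mathcal T_n.$$
*In particular, $L(w\mathbf P)\succeq0$ whenever $\mathbf P$ has entries in $\mathcal T_n$ and is PSD on $\mathbb K$.*

*Proof.* Define $n\times(n+J)$ convolution matrices by $\mathbf F_0\mathbf s_{n+J}=A\mathbf s_n$ and $\mathbf G_0\mathbf s_{n+J}=B\mathbf s_n$. Let $\mathbf F=\mathbf F_0\otimes\mathbf I_m$, $\mathbf G=\mathbf G_0\otimes\mathbf I_m$ and $\mathbf X=L(\mathbf s_{n+J}\mathbf s_{n+J}^H)$. By (5), $\mathbf F\mathbf X\mathbf G^H=-L(g\,\mathbf s_n\mathbf s_n^H)\preceq0$, so Theorem 2 applies.

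Consider one term $\mathbf b\mathbf b^H$, and let $f_1,\dots,f_J\in\mathbb K$ be the roots in (Z) for its $\theta$. The matrix $\theta\mathbf F_0+(1-\theta)\mathbf G_0$ has full row rank, so its kernel is spanned by the $J$ vectors $\mathbf s_{n+J}(f_j)$. Hence
$$\mathbf b=\sum_j\mathbf s_{n+J}(f_j)\otimes\mathbf c_j,\qquad\mathbf c_j\in\mathbb C^m.$$

To remove the cross terms between these $J$ sinusoids, we use the Bézoutian
$$D(f,y)=e^{\mathrm i\pi(J-1)(f-y)}\,\frac{\alpha(y)\beta(f)-\alpha(f)\beta(y)}{\sin\pi(f-y)}=\sum_{l,l'=0}^{J-1}D_{ll'}\,e^{\mathrm i2\pi(lf-l'y)}.$$
The expansion exists because $z-z'$ divides $A(z')B(z)-A(z)B(z')$. By (5), $D(f,f)=w(f)$. For $0\le k,k'\le n$, it follows that
$$L(wz^{k-k'})=\sum_{l,l'}D_{ll'}\,\mathbf X_{k+l,\,k'+l'},$$
where the blocks of $\mathbf X$ are indexed from zero. The contribution of $\mathbf b\mathbf b^H$ to the right side is
$$\sum_{j,j'}D(f_j,f_{j'})\,e^{\mathrm i2\pi(kf_j-k'f_{j'})}\,\mathbf c_j\mathbf c_{j'}^H.$$
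All the vectors $(\alpha(f_j),\beta(f_j))$ are orthogonal to $(\theta,1-\theta)$, so $D(f_j,f_{j'})=0$ for $j\ne j'$. The remaining terms have the required form, with matrices $w(f_j)\mathbf c_j\mathbf c_j^H\succeq0$. Finally, $L(w\mathbf P)=\sum_\ell\mathbf P(f_\ell)\otimes\mathbf C_\ell\succeq0$. ∎

On the full circle, a polynomial with exponents in a window $[a,b)$ has squared modulus of degree less than $b-a$, wherever the window lies. The next lemma provides windows with a similar property on $\mathbb K$. It adapts the classical finite-gap construction that goes back to Akhiezer; see [17].

For a finite-dimensional space of continuous functions $\mathbb K\to\mathbb C^2$, with orthonormal basis $\{\boldsymbol\xi_k\}$ in $L^2(\rho)$, write
$$\mathbf K(f,y)=\sum_k\boldsymbol\xi_k(f)\boldsymbol\xi_k^H(y),\qquad S(f)=\operatorname{Tr}\mathbf K(f,f)=\int\|\mathbf K(f,y)\|_F^2\,d\rho(y).\tag{6}$$

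**Lemma 2.** *There are such spaces $\mathcal H_{a,b}$, indexed by integers $a<b$, with the following properties.*

1. *If $|k|\le\nu$, then $z^k\mathcal H_{a,b}\subset\mathcal H_{a-\nu,b+\nu}$.*
2. *If $\boldsymbol\xi\in\mathcal H_{a,b}$, then $|\Lambda(f)|\,\|\boldsymbol\xi(f)\|_2^2$ agrees on $\mathbb K$ with an element of $\mathcal T_{b-a+J-1}$.*
3. *The functions $S_{a,b}$ given by (6) satisfy, uniformly on $\mathbb K$,*
$$\lim_{Q\to\infty}\frac1{2Q}\sum_{k=-Q}^{Q-1}S_{a+k,b+k}=2(b-a)|\Lambda|.$$

*Proof.* By (Z), $A/B$ takes values in $(-\infty,0]\cup\{\infty\}$ only on $\mathbb K$. Its principal square root $\zeta$ is therefore holomorphic and nonzero on the rest of the Riemann sphere. With the notation $u^*(z)=\overline{u(1/\bar z)}$, we have $\zeta^*=\zeta$.

For Laurent polynomials $u,v$, put
$$\boldsymbol\xi=\big[\sqrt{|\alpha|}\,u,\ \sqrt{|\beta|}\,v\big]^T,\qquad\xi^\pm=v\pm\zeta u.$$
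The function $\boldsymbol\xi$ on $\mathbb K$ determines $u$ and $v$. Let $\mathcal F_k^\pm$ consist of those $\boldsymbol\xi$ for which $\xi^\pm=O(z^k)$ at $0$ and $\xi^\pm=O(z^{-k-1})$ at $\infty$. For $a\le b$, define
$$\mathcal H_{a,b}=\mathcal F_a^+\cap\mathcal F_{-b}^-.$$
Property 1 is immediate.

*Orthogonality.* Let $\boldsymbol\eta$ correspond to $(\tilde u,\tilde v)$. Then
$$\xi^+(\eta^-)^*=v\tilde v^*-\zeta^2u\tilde u^*+\zeta\,(u\tilde v^*-v\tilde u^*).\tag{7}$$
Divide (7) by $\zeta$ and integrate against $dz/(\mathrm i2\pi z)$ over $|z|=1+\delta$ and over $|z|=1-\delta$. Subtract the second integral from the first, and let $\delta\to0$.

The last term of (7) gives a Laurent polynomial and cancels. The gaps also cancel, since $\zeta$ is holomorphic across them. The singularities at the band edges are of inverse square root type, so dominated convergence applies. Inside every band, $(\alpha/\beta)'=-\pi w/\beta^2<0$. Hence $\zeta$ tends to $\mathrm i|\alpha/\beta|^{1/2}$ from outside the circle and to its negative from inside. The difference therefore tends to
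$$-2\mathrm i\int_{\mathbb K}\boldsymbol\eta^H\boldsymbol\xi\,d\rho.$$
If $\boldsymbol\xi\in\mathcal F_k^+$ and $\boldsymbol\eta\in\mathcal F_{-k}^-$, then (7) vanishes at both $0$ and $\infty$, and both contour integrals are zero by Cauchy's theorem. Thus $\mathcal F_k^+\perp\mathcal F_{-k}^-$. In particular, $\mathcal H_{a,b}\perp\mathcal H_{a',b'}$ whenever $b\le a'$.

*Dimensions.* The space $\mathcal H_{-Q,Q}$ consists of the pairs $u,v$ with exponents in $[-Q,Q-1]$, so it has dimension $4Q$. Raising $a$ or lowering $b$ by one imposes two linear conditions. Hence $\dim\mathcal H_{a,b}\ge2(b-a)$.

For large $Q$, the spaces $\mathcal H_{-Q,a}$, $\mathcal H_{a,b}$ and $\mathcal H_{b,Q}$ are mutually orthogonal subspaces of $\mathcal H_{-Q,Q}$. This forces equality. Consequently
$$\mathcal H_{a,b}=\bigoplus_{k=a}^{b-1}\mathcal H_{k,k+1},\qquad S_{a,b}=\sum_{k=a}^{b-1}S_{k,k+1},\qquad\int S_{k,k+1}\,d\rho=2.\tag{8}$$

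*Property 2.* Let $\boldsymbol\xi\in\mathcal H_{a,b}$ and $n=b-a-1$. The function $\phi=\xi^+(\xi^-)^*$ has poles of order at most $n$ at $0$ and $\infty$, and so does $\phi^*$. By (7),
$$\tfrac12B\,(\phi+\phi^*)=Bvv^*-Auu^*.$$
This Laurent polynomial thus has exponents in $[-n,n+J]$. Multiplying it by $e^{-\mathrm i\pi Jf}\Lambda$, whose exponents lie in $[-J,0]$, gives
$$\Lambda\,(\beta|v|^2-\alpha|u|^2)\in\mathcal T_{n+J}.$$
Inside the bands, $\sin\pi(f-c_j)$ has the sign of $\sin\pi(f-f_{H,j})$ for each $j$. So $\Lambda$, $\beta$ and $-\alpha$ have the same sign there, and this polynomial equals $|\Lambda|\,\|\boldsymbol\xi\|_2^2$ on $\mathbb K$.

*Property 3.* An orthonormal basis of $\mathcal H_{-Q,Q}$ is obtained from the first $2Q$ orthonormal polynomials of each of the measures $|\alpha|\,d\rho$ and $|\beta|\,d\rho$, multiplied by $z^{-Q}$. Theorem 1 gives $S_{-Q,Q}\,d\rho/(2Q)\to2|\Lambda|\,d\rho$ weakly.

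By Property 2, every $S_{k,k+1}$ lies in the finite-dimensional space $\mathcal T_J/|\Lambda|$. By (8), so does $S_{-Q,Q}$, and the convergence is therefore uniform. The $S_{k,k+1}$ are also uniformly bounded, being nonnegative elements of this space with integral two. A fixed shift of $k$ thus leaves the limit of their averages unchanged. Summing over $b-a$ shifts proves the claim. ∎

We now average the squared kernels over all positions of the window. This gives a constant that does not depend on $\mathbb K$.

**Lemma 3.** *Let $M\ge N\ge2$. There are finitely many $y_m\in\mathbb K$ and $q_m\in\mathcal T_{M+J-1}$, with $q_m\ge0$ on $\mathbb K$, such that*
$$\sum_mq_m=\Big(1+\frac NM\Big)\Lambda^2$$
*and, for every $f\in\mathbb K$,*
$$\mathbf E(f):=\sum_mq_m(f)\,\mathbf s_N(y_m)\mathbf s_N^H(y_m)\ \succeq\ \Lambda^2(f)\,\mathbf s_N(f)\mathbf s_N^H(f).\tag{9}$$

*Proof.* Let $\mathcal E$ be the cone of finite sums of matrix polynomials $q(f)\mathbf s_N(y)\mathbf s_N^H(y)$, where $y\in\mathbb K$ and $q\in\mathcal T_{M+J-1}$ is nonnegative on $\mathbb K$. The generators with $\int_{\mathbb K}q\,df=1$ form a compact set whose convex hull omits zero. Hence $\mathcal E$ is closed.

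Let $\mathbf K_{a,b}$ be the kernel (6) of $\mathcal H_{a,b}$. For $f\in\mathbb K$, define
$$\mathbf E_Q(f)=\frac{|\Lambda(f)|}{2Q}\sum_{k=-Q}^{Q-1}\int\|\mathbf K_{k,k+M}(f,y)\|_F^2\;\mathbf s_N(y)\mathbf s_N^H(y)\,d\rho(y).$$
The columns of $\mathbf K_{k,k+M}(\cdot,y)$ belong to $\mathcal H_{k,k+M}$, so Property 2 gives $\mathbf E_Q\in\mathcal E$. By (6) and Property 3, the diagonal entries of $\mathbf E_Q$ tend to $2M\Lambda^2$. Since $\mathbf E_Q$ is PSD on $\mathbb K$, the sequence is bounded. A subsequence therefore converges to some $\mathbf E_\infty\in\mathcal E$.

Fix $\mathbf u\in\mathbb C^N$, and put $\nu=\lfloor N/2\rfloor$ and $p=z^{-\nu}\mathbf u^H\mathbf s_N$. The exponents of $p$ lie in $[-\nu,\nu]$. By Property 1 and the reproducing property of the kernel,
$$p(f)\,\mathbf K_{k,k+M}(f,f)=\int\mathbf K_{k-\nu,k+M+\nu}(f,y)\;p(y)\;\mathbf K_{k,k+M}(y,f)\,d\rho(y).$$
Take traces, average over $-Q\le k<Q$, and apply the Cauchy–Schwarz inequality jointly in $k$, $y$ and the matrix entries. This gives
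$$|p(f)|^2\Big(\frac1{2Q}\sum_kS_{k,k+M}(f)\Big)^2\le\Big(\frac1{2Q}\sum_kS_{k-\nu,k+M+\nu}(f)\Big)\frac{\mathbf u^H\mathbf E_Q(f)\mathbf u}{|\Lambda(f)|}.$$
Along the subsequence, Property 3 yields
$$4M^2\Lambda^2|p|^2\le2(M+2\nu)\,\mathbf u^H\mathbf E_\infty\mathbf u.$$
Since $2\nu\le N$, the matrix $\mathbf E=\frac{M+N}{2M^2}\mathbf E_\infty$ satisfies (9). Its diagonal entries, which equal $\sum_mq_m$, are $(1+N/M)\Lambda^2$. ∎

We can now treat all $d$ axes together.

**Theorem 3.** *For any bands and any array size, the following hold.*

1. *Every matrix of the form (1) equals $\mathbf T(L)$ for some admissible $L$.*
2. *For every admissible $L$, there is a matrix $\mathbf V$ of the form (1) such that*
$$0\preceq\mathbf T(L)\preceq\mathbf V,\qquad\operatorname{Tr}\mathbf V=\gamma\operatorname{Tr}\mathbf T(L).$$
3. *If $L$ is admissible and $\operatorname{rank}\mathbf T(L)<\min_iN_i$, then $\mathbf T(L)$ itself has the form (1).*

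*Proof.* For the first statement, take $L(p)=\sum_\ell\sigma_\ell\,p(\mathbf f_\ell)/\omega(\mathbf f_\ell)$. This is admissible because $\omega>0$ and $g_i\ge0$ on $\mathbb F$.

Now let $L$ be admissible. Let $\mathbf P_i(f_i)$ be any matrices with entries in $\mathcal T_{n_i}$ that are PSD on $\mathbb F_i$. We claim that, for $0\le k\le d$ and all $e_{k+1},\dots,e_d\in\{0,1\}$,
$$L\big(w_1\mathbf P_1\otimes\cdots\otimes w_k\mathbf P_k\otimes\mathbf R_{k+1,e_{k+1}}\otimes\cdots\otimes\mathbf R_{d,e_d}\big)\succeq0.\tag{10}$$
For $k=0$ this is (3). To pass from $k-1$ to $k$, fix all factors except the $k$-th, and replace that factor by a scalar polynomial $p(f_k)$. This defines a matrix-valued linear map of $p$. Up to a simultaneous permutation of rows and columns, the cases $e_k=0,1$ of the induction hypothesis are the two assumptions of Lemma 1 for this map. The conclusion of that lemma is (10).

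For the second statement, take $\mathbf P_i=\psi_i\,\mathbf s_{N_i}\mathbf s_{N_i}^H$. For $i<d$, let $\mathbf E_i$ be the matrix of Lemma 3 for $\mathbb F_i,N_i,M_i$, and put $\mathbf E_d=\mathbf P_d$. Write $\tilde L(p)=L(w_1\cdots w_d\,p)$. Then $\mathbf T(L)=\tilde L(\mathbf P_1\otimes\cdots\otimes\mathbf P_d)$, which is PSD by (10). Define
$$\mathbf V=\tilde L(\mathbf E_1\otimes\cdots\otimes\mathbf E_d).$$
By (9) and (10),
$$\mathbf V-\mathbf T(L)=\sum_{i<d}\tilde L\big(\mathbf P_1\otimes\cdots\otimes\mathbf P_{i-1}\otimes(\mathbf E_i-\mathbf P_i)\otimes\mathbf E_{i+1}\otimes\cdots\otimes\mathbf E_d\big)\succeq0.$$
For $i<d$, the diagonal of $\mathbf E_i$ is $1+N_i/M_i$ times that of $\mathbf P_i$. This proves the trace identity.

Expanding each $\mathbf E_i$ with $i<d$ as in (9) expresses $\mathbf V$ as a finite sum of matrices
$$\Big(\bigotimes_{i<d}\mathbf s_{N_i}(y_i)\mathbf s_{N_i}^H(y_i)\Big)\otimes L'\big(w_d\,\mathbf s_{N_d}\mathbf s_{N_d}^H\big),\qquad L'(p)=L\Big(p(f_d)\prod_{i<d}w_iq_i\Big).$$
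Here $y_i\in\mathbb F_i$, and $q_i\in\mathcal T_{n_i}$ is nonnegative on $\mathbb F_i$. By (10) with $k=d-1$, the scalar functional $L'$ satisfies the assumptions of Lemma 1. The last factor is therefore a nonnegative combination of matrices $\mathbf s_{N_d}(y)\mathbf s_{N_d}^H(y)$ with $y\in\mathbb F_d$. Hence $\mathbf V$ has the form (1).

For the third statement we follow [6]. By [18, Theorem 1], a PSD ML Toeplitz matrix of rank $r<\min_iN_i$ equals $\sum_{\ell=1}^r\sigma_\ell\mathbf a(\mathbf f_\ell)\mathbf a^H(\mathbf f_\ell)$, with $\sigma_\ell>0$ and distinct $\mathbf f_\ell\in\mathbb U^d$. Apply this to $\mathbf T(L)$, and let $h$ be any gap polynomial of axis $i$. Then (10) gives
$$\sum_\ell\sigma_\ell\,h(f_{i,\ell})\,\bar{\mathbf a}(\mathbf f_\ell)\bar{\mathbf a}^H(\mathbf f_\ell)=L(\omega h\,\bar{\mathbf a}\bar{\mathbf a}^H)\succeq0.$$
The vectors $\bar{\mathbf a}(\mathbf f_\ell)$ are independent, since each point can be separated from the others by a product of $r-1\le\min_iN_i-2$ linear factors. Thus $h(f_{i,\ell})\ge0$ for every gap, and $\mathbf f_\ell\in\mathbb F$. ∎

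### C. SDP Formulation of the Multiband Atomic Norm

Define
$$\mathrm{SDP}(\mathbf x)=\inf_{L,t}\ \frac{\operatorname{Tr}\mathbf T(L)}{2N_D}+\frac t2\quad\text{s.t. (3) and}\quad\begin{bmatrix}\mathbf T(L)&\mathbf x\\\mathbf x^H&t\end{bmatrix}\succeq0.\tag{11}$$

**Theorem 4.** *For any bands, any array size and every $\mathbf x\in\mathbb C^{N_D}$,*
$$\mathrm{SDP}(\mathbf x)\le\|\mathbf x\|_{\mathcal A(\mathbb F)}\le\sqrt\gamma\;\mathrm{SDP}(\mathbf x)\le2^{(d-1)/2}\,\mathrm{SDP}(\mathbf x).$$
*The first inequality is an equality if $d=1$, or if (11) has a minimizer with $\operatorname{rank}\mathbf T(L)<\min_iN_i$.*

*Proof.* Let $\mathbf x=\sum_\ell\sigma_\ell\mathbf a(\mathbf f_\ell)$ with $\mathbf f_\ell\in\mathbb F$. Theorem 3 gives an admissible $L$ with $\mathbf T(L)=\sum_\ell|\sigma_\ell|\mathbf a(\mathbf f_\ell)\mathbf a^H(\mathbf f_\ell)$. Together with $t=\sum_\ell|\sigma_\ell|$, it is feasible and has objective value $\sum_\ell|\sigma_\ell|$. This proves the first inequality.

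Conversely, let $(L,t)$ be feasible. Write the matrix $\mathbf V$ of Theorem 3 as $\mathbf A\boldsymbol\Sigma\mathbf A^H$, where the columns of $\mathbf A$ are atoms with frequencies in $\mathbb F$ and $\boldsymbol\Sigma$ is positive diagonal. Then $\mathbf x\mathbf x^H\preceq t\,\mathbf T(L)\preceq t\mathbf V$, so $\mathbf x=\mathbf A\boldsymbol\Sigma^{1/2}\mathbf u$ for some $\mathbf u$ with $\|\mathbf u\|_2^2\le t$. Hence
$$\|\mathbf x\|_{\mathcal A(\mathbb F)}\le\|\boldsymbol\Sigma^{1/2}\mathbf u\|_1\le\sqrt{t\operatorname{Tr}\boldsymbol\Sigma}=\sqrt{\frac{\gamma\,t\operatorname{Tr}\mathbf T(L)}{N_D}}\le\sqrt\gamma\,\Big(\frac{\operatorname{Tr}\mathbf T(L)}{2N_D}+\frac t2\Big).$$
If $d=1$, then $\gamma=1$. Under the rank condition, the same argument applies with $\mathbf V=\mathbf T(L)$ and with $1$ in place of $\gamma$. ∎

For retrieval from partial samples, we let $\mathbf x$ vary in (11) and add the constraint $\mathbf y=\boldsymbol\Phi\mathbf x$. By Theorem 4, any solution $\widehat{\mathbf x}$ satisfies
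$$\|\widehat{\mathbf x}\|_{\mathcal A(\mathbb F)}\le\sqrt\gamma\,\min\{\|\mathbf x\|_{\mathcal A(\mathbb F)}:\boldsymbol\Phi\mathbf x=\mathbf y\}.$$
With $M_i=N_i$, the $2^d$ LMIs in (3) have order at most $\prod_i(N_i+2J_i-1)$. This is less than $3^dN_D$ whenever all $J_i\le N_i$. Increasing the $M_i$ drives $\gamma$ to one, uniformly over all band layouts.

For $d\ge2$ and large arrays, no SDP is exact for all signals. Scheiderer [19] showed that every semialgebraic set of dimension at least two has a polynomial image whose closed convex hull has no semidefinite representation. Apply this to $\mathbb F$, embedded in $\mathbb C^d$. For large $N_i$, that hull is a linear image of the slice of the atomic unit ball on which a central entry of $\mathbf x$ equals one.

## IV. Analytical Comparisons

The comparisons in this section are exact calculations; no simulations were run.

We first compare sizes for $d=2$, $N_1=N_2=64$ and eight bands per axis. Using one tensor per box requires $64\cdot127^2=1{,}032{,}256$ real tensor parameters and $192$ LMIs to impose the prior. The proposed method requires $157\cdot141=22{,}137$ parameters and four LMIs.

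We next show that (2) has no guarantee like Theorem 4, even for one box.

**Proposition 1.** *Let $\mathbb F=[-W/2,W/2]^d$ with $0<W\le1/2$, and let $\mathbf x=\mathbf a(\frac12,\dots,\frac12)$. For all $N_1,\dots,N_d\ge2$,*
$$\|\mathbf x\|_{\mathcal A(\mathbb F)}\ge\cot^{d-1}(\pi W/2)\;\mathrm{SDP}_0(\mathbf x).$$

*Proof.* Let $\tau_i$ be the one-dimensional FS atomic norm of $\mathbf s_{N_i}(\frac12)$. By duality, some polynomial in $z$ of degree less than $N_i$ has modulus at most one on the band and modulus $\tau_i$ at $f=\frac12$. The product of these polynomials shows that $\|\mathbf x\|_{\mathcal A(\mathbb F)}\ge\prod_i\tau_i$.

An optimal decomposition of $\mathbf s_{N_i}(\frac12)$ and the Cauchy–Schwarz inequality give a probability measure $\mu_i$ on the band such that
$$|p(\tfrac12)|^2\le\tau_i^2\int|p|^2d\mu_i\qquad(\deg p<N_i).\tag{12}$$
Here polynomials in $z$ are regarded as functions of $f$. Define $L_i(h)=\int h\,d\mu_i-\tau_i^{-2}h(\frac12)$. By (12), $L_i(\mathbf s_{N_i}\mathbf s_{N_i}^H)\succeq0$.

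Put $\chi=\cot^2(\pi W/2)$, and let $\deg q<N_i-1$. Apply (12) to $(z-1)q$, using $|z-1|\le2\sin(\pi W/2)$ on the band. This gives the first inequality below. The second holds because $g_i\ge0$ on the band and $g_i(\frac12)<0$:
$$L_i(|q|^2)\ge\chi\tau_i^{-2}|q(\tfrac12)|^2,\qquad L_i(g_i|q|^2)\ge\tau_i^{-2}|g_i(\tfrac12)|\,|q(\tfrac12)|^2.\tag{13}$$

Let $\varepsilon=\chi^{d-1}\prod_i\tau_i^{-2}$, and define
$$L(h)=(L_1\otimes\cdots\otimes L_d)(h)+\varepsilon\,h(\tfrac12,\dots,\tfrac12).$$
Then $L(\mathbf a\mathbf a^H)\succeq\varepsilon\mathbf x\mathbf x^H$. Write $\bar{\mathbf x}=\bar{\mathbf a}(\frac12,\dots,\frac12)$. Taking Kronecker products of the matrix inequalities expressed by (13) gives
$$L(g_i\,\bar{\mathbf a}\bar{\mathbf a}^H)\succeq\varepsilon\big(|g_i(\tfrac12)|+g_i(\tfrac12)\big)\bar{\mathbf x}\bar{\mathbf x}^H=0.$$
Setting $q=1$ in (13) gives $\chi\tau_i^{-2}\le L_i(1)\le1$. Hence $L(1)\le(1-\tau_1^{-2})+\tau_1^{-2}=1$.

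The pair $(\varepsilon^{-1/2}L,\ \varepsilon^{-1/2})$ is thus feasible in (2), and
$$\mathrm{SDP}_0(\mathbf x)\le\varepsilon^{-1/2}=\chi^{-(d-1)/2}\prod_i\tau_i.\qquad∎$$

Modulation moves this example to any box with the same sides. In the setting simulated in [6], where $d=2$, $N_1=N_2=8$ and $W=0.1$, the worst-case loss of (2) exceeds $6.3$. The loss of (11) is at most $\sqrt2$, and its largest LMI has order $72$ instead of $65$.

Finally, the weight in (4) cannot be omitted.

**Proposition 2.** *There is a constant $c>1$ with the following property. For $d=1$ and every $N\ge2$, there are $N$ bands and a signal $\mathbf x$ such that $\|\mathbf x\|_{\mathcal A(\mathbb F)}\ge c^{N-1}$, while (11) with $\omega$ replaced by $1$ has value at most $9/8$.*

*Proof.* Let $I=[-\frac18,\frac18]$. For $N$ nodes in $I$ with spacing $1/(4N)$, the Lagrange basis polynomials are bounded on the circle by $(4N)^{N-1}/(N-1)!\le(4e)^N$. Interpolating, and averaging over shifts of the nodes, gives an absolute constant $C\ge1$ with
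$$\max_f|q(f)|^2\le C^N\int_I|q|^2df\qquad(\deg q<N).$$

Put $\delta=\sin^2(\pi/8)/(\pi C)$. Take the band $[-\frac14,\frac14]$ and any $N-1$ further bands inside $(\frac14,\frac14+\frac\delta2)$. Let $f_0=\frac14+\delta$ and $\mathbf x=\mathbf s_N(f_0)$.

By (5), $g\ge\sin^{2N}(\pi/8)$ on $I$, while $|g(f_0)|\le(\pi\delta)^{2N-1}\le(\pi\delta)^N$. Hence $L(h)=\int_Ih\,df+h(f_0)$ is admissible. With $t=1$, it is feasible for the unweighted program and has value $9/8$.

On the other hand, testing any atomic decomposition of $\mathbf x$ against $(z-1)^{N-1}$ gives $\|\mathbf x\|_{\mathcal A(\mathbb F)}\ge c^{N-1}$, where $c=\sin\pi(\frac14+\delta)/\sin\pi(\frac14+\frac\delta2)>1$. ∎

## V. Conclusions

A prior with any number of bands on each axis can be imposed on one Toeplitz tensor through $2^d$ LMIs, provided that the tensor is filtered by a weight determined by the band edges. Every resulting Toeplitz matrix is dominated by a matrix that has an in-band Vandermonde decomposition and at most $2^{d-1}$ times its trace. The SDP therefore approximates the MD-FS atomic norm within $2^{(d-1)/2}$ for all signals, array sizes and band layouts. We have not determined whether this constant is optimal, and the numerical conditioning of the program for very narrow bands remains to be studied.
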